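# THE TRAVELING-SALESMAN PROBLEM AND MINIMUM p-TREES

Claude

*Autonomous unpublished manuscript*

Held and Karp proposed the p-tree, a forest of p components each tied to a depot by two edges, as a relaxation of the problem of p salesmen. We ask whether a minimum p-tree can be found efficiently, and what sort of bound it gives. We find one in polynomial time by weighted linear matroid parity. The same method finds a minimum *S-tree*, a variant with a prescribed set S of special vertices that relaxes the ordinary symmetric traveling-salesman problem. The Lagrangian bound from S-trees, unlike that from 1-trees, is sensitive to parity. It implies every comb and domino-parity inequality whose teeth each contain exactly one vertex of S. It also implies every clique-tree inequality with this property, provided that in a tooth meeting several handles the special vertex lies outside the handles. The numbers and sizes of the handles and teeth are unrestricted, as is the support graph. Random choices of S give, with high probability and in time $(e\rho)^t$ times a polynomial, a bound as strong as that of all combs with at most $t$ teeth whose sizes differ by a factor of at most $\rho$.

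---

NEAR THE END of their paper on 1-trees, Held and Karp [13] consider $p$ salesmen based at one city. They relax this problem to the search for a minimum *p-tree*, that is, a forest of $p$ components on the other cities together with two edges from the base to each component. They call the relaxed problem easier, but give no algorithm for it. Later work on several salesmen, such as [10], used degree-constrained spanning trees instead. We ask whether the p-tree problem really is easy, and what is gained by solving it.

For $p=1$ the greedy algorithm suffices. For the largest possible $p$, however, the problem is weighted nonbipartite matching. We show that it is polynomial for every $p$. The proof is a short adaptation of a linear representation used for disjoint paths by Lovász [18], Schrijver [21] and Yamaguchi [22], followed by the algorithm of Iwata and Kobayashi [14].

Our main result concerns the bound. When every component of a forest is attached by exactly two edges, the graph contains a distinguished subgraph with even degrees. We carry this feature over to the problem of one salesman, by allowing any number of special vertices where the 1-tree has one. Two special vertices give nothing new. With three or more, the bound implies large families of facets of the traveling-salesman polytope, and it remains computable in polynomial time.

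We then give a way of choosing the special vertices, prove the algorithmic theorem, and return to the $p$ salesmen.

## 1. THE p-TREE PROBLEM AND A RELATED BOUND FOR TOURS

LET $K_n$ BE the complete graph on $V=\{1,\dots,n\}$, $n\ge3$, with arbitrary rational edge weights $c$. We write $E(U)$ for the edges inside $U$, $\delta(U)$ for the edges leaving $U$, and $E(U:U')$ for the edges between disjoint sets $U$ and $U'$. For a vector $x$ and an edge set $D$, $x(D)$ is the sum of $x$ over $D$. A subgraph is identified with its incidence vector, so that $F(D)=|F\cap D|$.

A p-tree consists of a spanning forest on $\{2,\dots,n\}$ with $p$ components, and two edges from vertex 1 to each component. As in a 1-tree, the two edges are distinct. Every component therefore has at least two vertices, and we assume $n\ge 2p+1$. If $n=2p+1$, the forest is just a perfect matching. By a theorem of Rothvoss [20], the convex hull of the p-trees thus has, in general, no linear formulation of polynomial size.

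Now let $S\subseteq V$ be a set of at least two *special* vertices. An *S-tree* is a spanning subgraph $F$ of $K_n$ such that

(a) every special vertex has degree 2;

(b) $F-S$ is a forest;

(c) each component of $F-S$ is joined to $S$ by exactly two edges, and these end at different special vertices.

Every tour is an S-tree. An S-tree need not be connected; for $S=V$ the S-trees are the 2-factors.

**THEOREM 1.** *A minimum-weight p-tree, and a minimum-weight S-tree, can be found in polynomial time. Each takes $O(n^7)$ arithmetic operations, whatever $p$ or $S$ may be.*

The proof is given in Section 4.

Each component of $F-S$ contains a unique path, possibly a single vertex, between the ends of its two attaching edges. The *core* of $F$ consists of these paths and all edges of $F$ incident with $S$.

**LEMMA 1.** *Let $Y$ be the core of an S-tree $F$.*

*(i) $Y$ is a union of vertex-disjoint cycles that cover $S$, each containing at least two special vertices.*

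*(ii) If $B\subseteq V\setminus S$ induces a connected subgraph of $F$, then $Y(\delta(B))\le2$.*

*Proof.* Special vertices and vertices of the chosen paths have degree 2 in $Y$, and the others have degree 0. A cycle with no special vertex would contradict (b), and a cycle with only one would contradict (c). This proves (i).

In (ii), $B$ induces a subtree of one component of $F-S$. A subtree meets the chosen path of that component in a subpath or not at all. Accordingly two edges of $Y$ leave $B$, or none. ∎

Following Held and Karp, we attach a multiplier $\pi_v$ to each vertex and put

$$w_S(\pi)=\min_F\Big[c(F)+\sum_v\pi_v\,(d_v(F)-2)\Big],$$

where $F$ ranges over the S-trees and $d_v$ denotes degree. This is a lower bound on the weight of every tour. Evaluating it is a minimum S-tree problem with weights $c_{uv}+\pi_u+\pi_v$.

Let $P_S$ be the set of convex combinations $x$ of S-trees that satisfy the degree equations $x(\delta(v))=2$, $v\in V$. Linear programming duality gives

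$$\max_\pi w_S(\pi)=\min\{cx : x\in P_S\}. \tag{1}$$

The corresponding set for 1-trees is the subtour polytope $Q$, as shown in [13]. It is defined by $x\ge0$, the degree equations, and $x(\delta(U))\ge2$ for $\emptyset\ne U\subsetneq V$. Since $P_S$ need not lie in $Q$, we retain both. For a list $\mathcal L$ of sets $S$, define

$$z(\mathcal L)=\min\{cx : x\in Q,\ \ x\in P_S\text{ for all }S\in\mathcal L\}. \tag{2}$$

This number lies between the 1-tree bound and the weight of an optimum tour.

**COROLLARY 1.** *Given a rational $x$, one can in polynomial time either confirm that $x\in P_S$ or find an inequality valid for $P_S$, and hence for all tours, that $x$ violates. The bound (1) is computable in polynomial time, and the bound (2) in $|\mathcal L|$ times polynomial time.*

*Proof.* For rational polyhedra whose defining inequalities have polynomial encoding length, linear optimization and separation are polynomially equivalent [11, Theorem 6.4.9]. Polytopes with 0–1 vertices are of this kind, and so are their intersections with one another and with $Q$. By Theorem 1 we can therefore separate over the convex hull of the S-trees. The degree equations are checked directly, and separation over $Q$ is a minimum-cut computation. Running these tests in turn and applying the equivalence again gives the two bounds. ∎

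For small $S$ the definition has a simpler form. Call $F$ a *1-tree at $s$* if $s$ has degree 2 and $F-s$ is a spanning tree on $V\setminus\{s\}$.

**LEMMA 2.** *If $|S|$ is 2 or 3, the S-trees are the subgraphs that are 1-trees at every $s\in S$. If $|S|=2$, then $P_S=Q$.*

*Proof.* By Lemma 1(i), the core of an S-tree with $|S|\le3$ is a single cycle through $S$. The rest of the S-tree consists of trees hanging from nonspecial vertices of this cycle. Such a graph is a 1-tree at every $s\in S$.

Conversely, a graph that is a 1-tree at every $s\in S$ is connected and has one cycle, which contains both edges at each $s$. Conditions (a)–(c) follow.

When $|S|=2$, the S-trees are thus the common bases of two 1-tree matroids. By Edmonds' theorem [7], their convex hull is the intersection of the two base polytopes. Each of these meets the degree equations in $Q$. ∎

Leclerc and Rendl [16] also constrained a 1-tree at several vertices, by prescribing degree 2 on a stable set. That too is an intersection of two matroids, so its best Lagrangian bound is again the minimum over $Q$. Three special vertices call for common bases of three matroids, and here the situation changes.

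*Example 1.* Take nine cities $(r,k)$, $1\le r,k\le3$, arranged in rows $r$ and columns $k$. Let the weight between $(r,k)$ and $(r',k')$ be $|k-k'|$, plus 2 if $r\ne r'$. These weights form a metric.

Give value 1 to the six edges of weight 1, and value ½ to the six edges inside columns 1 and 3. This is a point of $Q$ of weight 12. No point of $Q$ is cheaper, since the weight of an edge is at least the number of its ends in columns 1 and 3. The 1-tree bound is therefore 12.

Let $S$ be column 2, and put $\pi_v=-1$ at the other six cities. We shall see in Section 2 that $w_S(\pi)\ge14$. The tour that runs through the three rows in alternate directions has weight 14. Thus S-trees raise the bound by a factor of 7/6 and close the gap.

## 2. RELATION TO COMBS AND CLIQUE TREES

WE NOW IDENTIFY inequalities that hold throughout $P_S$. One general form, modeled on the parity inequalities of Letchford [17] and of Cook, Espinoza and Goycoolea [6], covers all the cases of interest.

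A *system* consists of vertex sets $H_1,\dots,H_h$ (the *handles*) and $T_1,\dots,T_t$ (the *teeth*), which may overlap in any way. Each tooth $T_j$ is given a nonempty index set $I_j\subseteq\{1,\dots,h\}$ and pairwise disjoint nonempty subsets $B_{ij}\subset T_j$, $i\in I_j$. Each index $i$ must belong to an odd number of the sets $I_j$. Put

$$m=\sum_j|I_j|,\qquad D_{ij}=E(B_{ij}:T_j\setminus B_{ij}).$$

Let $R_i$ be the symmetric difference of $\delta(H_i)$ and all the sets $D_{ij}$ with $i\in I_j$. The system is *rooted at $S$* if each tooth contains exactly one special vertex and no $B_{ij}$ contains any.

**THEOREM 2.** *For every system rooted at $S$, every $x\in P_S$ satisfies*

$$\sum_i x(R_i)+\sum_j\Big[x(\delta(T_j))+\sum_{i\in I_j}x(D_{ij})\Big]\ \ge\ h+m+2t. \tag{3}$$

We shall apply a parity argument to the core. The difficulty is that membership in the core is not a linear function of the S-tree, and the core may miss a set $B_{ij}$ altogether. The next lemma bounds the number of wrong parities in a tooth by a linear function of the whole S-tree.

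**LEMMA 3.** *Let $T$ contain exactly one special vertex $s$. Let $B_1,\dots,B_d$ be disjoint nonempty subsets of $T\setminus\{s\}$, let $A$ be the rest of $T$, and put $D_i=E(B_i:T\setminus B_i)$. If $F$ is an S-tree with core $Y$, then the number of indices $i$ for which $Y(D_i)$ is even is at most*

$$F(E(A:V\setminus T))-2+\sum_{i=1}^d\big[\,2|B_i|-2F(E(B_i))-1\,\big]. \tag{4}$$

*Proof.* By (b), $B_i$ induces a forest in $F$. Its number of components is $k_i=|B_i|-F(E(B_i))\ge1$, so the $i$th bracket in (4) equals $2k_i-1$.

Each of the two edges at $s$ begins a path in $Y$ that runs to the next special vertex. By (c), these two paths share no edge and neither returns to $s$. Hence both end outside $T$. Call the first edge by which such a path leaves $T$ its *exit*. Let $\varepsilon_i$ be the number of exits whose end in $T$ lies in $B_i$. The other exits start in $A$, so

$$2-\sum_i\varepsilon_i\le F(E(A:V\setminus T)). \tag{5}$$

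Put $\eta_i=1$ if $Y(D_i)$ is even, and $\eta_i=0$ otherwise. We claim that

$$\varepsilon_i+\eta_i\le 2k_i-1. \tag{6}$$

The left side is at most 3, and is at most 1 when $\varepsilon_i=0$. Only the case $k_i=1$, $\varepsilon_i\ge1$ remains.

In that case, consider a path whose exit starts in $B_i$. It has come from $s\notin B_i$ without leaving $T$, so it contains an edge of $D_i$. This edge and the exit both lie in $\delta(B_i)$. By Lemma 1(ii), $Y$ has no further edge in $\delta(B_i)$. Hence $\varepsilon_i=1$ and $Y(D_i)=1$, so $\eta_i=0$ and (6) holds.

Summing (6) over $i$ and using (5) proves the lemma. ∎

*Proof of Theorem 2.* Let $F$ be an S-tree with core $Y$, and fix $i$. All degrees in $Y$ are even, so $Y(\delta(H_i))$ is even. Suppose that $Y(D_{ij})$ is odd for every $j$ with $i\in I_j$. There is an odd number of such $j$, so $Y(R_i)$ is odd, and $F(R_i)\ge1$. In all cases, then,

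$$F(R_i)+\big|\{j : i\in I_j,\ Y(D_{ij})\text{ even}\}\big|\ \ge\ 1.$$

Sum this over $i$ and apply Lemma 3 to each tooth. With $A_j=T_j\setminus\bigcup_{i\in I_j}B_{ij}$, we obtain

$$\sum_iF(R_i)+\sum_j\Big[F(E(A_j:V\setminus T_j))+\sum_{i\in I_j}\big(2|B_{ij}|-2F(E(B_{ij}))\big)\Big]\ \ge\ h+m+2t. \tag{7}$$

The core no longer appears. Counting degrees in $B_{ij}$ gives

$$2|B_{ij}|-2F(E(B_{ij}))=F(D_{ij})+F(E(B_{ij}:V\setminus T_j))-\sum_{v\in B_{ij}}(d_v(F)-2).$$

Moreover, the sets $E(A_j:V\setminus T_j)$ and $E(B_{ij}:V\setminus T_j)$, $i\in I_j$, partition $\delta(T_j)$.

Let $a(x)$ denote the left side of (3), and let $\nu_v$ be the number of pairs $(i,j)$ with $v\in B_{ij}$. Then (7) reads

$$a(F)-\sum_v\nu_v\,(d_v(F)-2)\ \ge\ h+m+2t. \tag{8}$$

This holds for every S-tree. In a convex combination that satisfies the degree equations the sum over $v$ averages to zero, and (3) follows. ∎

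With $h=1$, (3) is Letchford's *domino-parity* inequality [17] for the dominoes $(T_j\setminus B_{1j},\,B_{1j})$. Either half of a domino may serve as $B_{1j}$. Hence $P_S$ satisfies every domino-parity inequality whose dominoes each contain exactly one special vertex.

For the more familiar classes, suppose that

- the handles are pairwise disjoint, and so are the teeth;
- each handle meets an odd number of teeth, at least three;
- each tooth meets some handle, and has a vertex that is in no handle.

We call this a *bipartition*; these are the bipartitions of Boyd and Cunningham [2] that have no degenerate teeth. If $m$ is the number of intersecting handle–tooth pairs, its inequality is

$$\sum_i x(\delta(H_i))+\sum_j x(\delta(T_j))\ \ge\ h+m+2t. \tag{9}$$

For $h=1$ this is a *comb* inequality, with right side $3t+1$. If the intersection graph of the handles and teeth is a tree, it is a *clique-tree* inequality [12].

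Define the *seat* of a tooth to be the whole tooth if it meets only one handle, and its part outside the handles otherwise. We say that $S$ *roots* the bipartition if every tooth contains exactly one special vertex and this vertex lies in the seat. For a comb, the condition is simply that each tooth contain exactly one special vertex.

**COROLLARY 2.** *Every $x\in P_S$ satisfies (9) for every comb, clique tree or other bipartition that $S$ roots.*

*Proof.* Let $I_j$ index the handles that meet $T_j$. If the special vertex of $T_j$ is in no handle, put $B_{ij}=T_j\cap H_i$. Otherwise $T_j$ meets a single handle $H_i$, which contains its special vertex, and we put $B_{ij}=T_j\setminus H_i$. The resulting system is rooted at $S$.

In both cases $D_{ij}=\delta(H_i)\cap E(T_j)$. Since the teeth are disjoint, $R_i$ and the sets $D_{ij}$ partition $\delta(H_i)$. Thus (3) becomes (9). ∎

In Example 1, take columns 1 and 3 as handles and the rows as teeth. Then $h+m+2t=2+6+6=14$, and the left side of (9) is exactly $cx$. Inequality (8) states that $w_S(\pi)\ge14$ for the multipliers given there.

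It is instructive to compare Corollary 2 with what is known about separation. Finet and Drouin-Touchette [8] have shown that finding a violated comb is NP-hard, even if every tooth has two or four vertices. Polynomial algorithms, some of which work with a larger class of inequalities, are known in the following cases:

- combs whose teeth have two vertices [19], or more generally a single vertex on one side of the handle [9];
- a fixed number of handles and teeth [5];
- combs with a prescribed handle [4];
- combs that are violated by the largest possible amount [3];
- a planar support graph and a bounded number of handles [6, 17].

Corollary 2 makes none of these assumptions. It assumes instead that $S$ meets each tooth once, in its seat. The handles and teeth are not known in advance, nor is it known which special vertices they will use.

The closest precedent is the method of Carr [5]. It prescribes representative vertices within the teeth, two per tooth in the case of a comb, and enumerates all the choices. Here one representative per tooth is enough, and a single set $S$ serves for all of its subsets at once.

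Clique-tree inequalities define facets [12], so none of them follows from valid inequalities that define other faces. Every rooted clique tree that is missing from a given linear relaxation is therefore a strict gain when $P_S$ is added. Two qualifications should be kept in mind. The inequality returned by Corollary 1 need not itself be a comb or a clique tree. Also, Corollary 2 does not subsume the results listed above, since a given $S$ roots only some of the inequalities they cover.

## 3. A METHOD FOR CHOOSING THE SPECIAL VERTICES

SOMETIMES THE CHOICE of $S$ is evident. Suppose that we are given any number of disjoint candidate teeth. If one vertex of each is made special, then $P_S$ satisfies every comb inequality formed from these candidates, with any handle.

When nothing is known about the teeth, $S$ can be chosen at random, in the spirit of color coding [1]. Call a bipartition *$\rho$-balanced* if its largest tooth has at most $\rho$ times as many vertices as its smallest seat. A comb is $\rho$-balanced when the sizes of its teeth differ by a factor of at most $\rho$. The sizes themselves may be arbitrarily large.

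**THEOREM 3.** *Let $3\le t\le n$ and $\rho\ge1$. One can draw a random list $\mathcal L$ of at most $(e\rho)^t\,n^{O(1)}$ sets such that, with probability at least $1-2^{-n}$, every $\rho$-balanced bipartition with at most $t$ teeth is rooted by a member of $\mathcal L$.*

*The number $z(\mathcal L)$ is always a lower bound on the weight of a tour, and is computable in $(e\rho)^t$ times polynomial time. With the stated probability, it is at least the minimum of $cx$ over the points of $Q$ that satisfy all these bipartition inequalities.*

*Proof.* For each $M=2,\dots,n$, draw $N=\lceil (e\rho)^t\,n\ln(4t+2)\rceil$ independent sets, each containing every vertex independently with probability $1/M$. Discard those with fewer than two vertices; they root nothing.

Consider a $\rho$-balanced bipartition with at most $t$ teeth, whose largest tooth has $M$ vertices. Let $T$ be one of its teeth, with seat $T^\circ$. A set drawn for this value of $M$ meets $T$ in exactly one vertex, lying in $T^\circ$, with probability

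$$\frac{|T^\circ|}{M}\Big(1-\frac1M\Big)^{|T|-1}\ \ge\ \frac1\rho\Big(1-\frac1M\Big)^{M-1}\ \ge\ \frac1{e\rho}.$$

The teeth are disjoint, so these events are independent. One draw therefore roots the bipartition with probability at least $(e\rho)^{-t}$. All $N$ draws fail with probability at most $(4t+2)^{-n}$.

Whether a set roots a bipartition depends only on the teeth and their seats. These can be specified in at most $(2t+1)^n$ ways, by stating for each vertex its tooth, if any, and whether it is in the seat. The probability of any failure is thus at most $2^{-n}$. The remaining assertions follow from Corollaries 1 and 2. ∎

For fixed $\rho$, this accounts in polynomial time for all $\rho$-balanced combs and clique trees with $O(\log n)$ teeth, with no allowance for small violations. Carr's algorithm needs no balance condition and returns an actual comb, but it solves $O(n^{2t})$ flow problems and so is polynomial only for constant $t$. We do not know whether the balance condition can be removed from Theorem 3.

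## 4. MINIMUM S-TREES AND MATROID PARITY

SUPPOSE THAT the columns of a matrix over a field are partitioned into pairs, called *lines*, and that each line has a weight. A *parity base* is a basis of the column space that is a union of lines. We use the following result.

**THEOREM** (Iwata and Kobayashi [14]). *For a matrix of full row rank with $r$ rows and $N$ columns, a parity base of minimum weight can be found with $O(N^3r)$ arithmetic operations. Over a finite field the algorithm is strongly polynomial.*

We treat p-trees and S-trees together. Let $S\ne\emptyset$, and give each $s\in S$ a positive even number $b_s$. Give each edge between $S$ and $V\setminus S$ a *label* in $\{1,\dots,n\}$. Call a spanning subgraph $F$ *admissible* if

- each $s\in S$ has degree $b_s$;
- $F-S$ is a forest;
- each component of $F-S$ is joined to $S$ by exactly two edges, and their labels differ.

The S-trees are the admissible subgraphs when every $b_s$ is 2 and the edge $\{s,v\}$ has label $s$. The p-trees are the admissible subgraphs when $S=\{1\}$, $b_1=2p$, and the edge $\{1,v\}$ has label $v$.

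Forests with two differently labeled terminals in each component were represented as parity bases in the work of Lovász [18] and Schrijver [21, Chapter 73] on Mader's disjoint-paths problem. Yamaguchi [22] used this representation to find shortest disjoint paths. The construction below is theirs, with extra coordinates that let the solution choose its own attaching edges.

Let $\mathbb F$ be a prime field with more than $n$ and at most $2n$ elements, so that $1,\dots,n$ are distinct in $\mathbb F$. Put $W_s=\mathbb F^{\,b_s}$ for $s\in S$, and $W_v=\mathbb F^2$ for $v\notin S$. Let $W$ be the direct sum of all these spaces. Write $[y]_v$ for the vector $y$ placed in the summand $W_v$. For $s\in S$ and $v\ne s$, put

$$f_{sv}=[(1,v,v^2,\dots,v^{\,b_s-1})]_s .$$

To each edge of $K_n$ assign a line, with the same weight as the edge:

| Edge | Its two vectors |
|---|---|
| $\{u,v\}$ with $u,v\notin S$ | $[(1,0)]_u-[(1,0)]_v$ and $[(0,1)]_u-[(0,1)]_v$ |
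| $\{s,v\}$ with $s\in S$, $v\notin S$, and label $\lambda$ | $f_{sv}$ and $[(1,\lambda)]_v$ |
| $\{s,s'\}$ with $s,s'\in S$ | $f_{ss'}$ and $f_{s's}$ |

**LEMMA 4.** *The lines of the edges of $F$ form a basis of $W$ if and only if $F$ is admissible.*

*Proof.* For each component $C$ of $F-S$, let $W_C$ be the direct sum of the spaces $W_v$, $v\in C$. Then $W$ is the direct sum of the spaces $W_s$ and $W_C$, and every vector contributed by $F$ lies in just one of them. We may therefore test each summand separately.

The vectors in $W_s$ are the $f_{sv}$ for the neighbors $v$ of $s$ in $F$. They are columns of a Vandermonde matrix with distinct nodes. Hence they form a basis exactly when there are $b_s$ of them.

Let $\sigma:W_C\to\mathbb F^2$ add the $|C|$ blocks of a vector. Since $C$ is connected, the vectors of the edges inside $C$ span the kernel of $\sigma$, which has dimension $2|C|-2$. They are independent exactly when there are $|C|-1$ such edges, that is, when $C$ is a tree.

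In that case, the remaining vectors in $W_C$ complete a basis exactly when their images under $\sigma$ form a basis of $\mathbb F^2$. These images are the vectors $(1,\lambda)$, one for each edge joining $C$ to $S$. They form a basis exactly when there are two such edges and their labels differ. ∎

*Proof of Theorem 1.* In both cases an admissible subgraph exists, so by Lemma 4 the matrix of all the lines has full row rank. It has $n(n-1)$ columns, and an even number of rows that is at most $3n$. Its parity bases correspond to the admissible subgraphs, with the same weights. The theorem of Iwata and Kobayashi now gives the result. ∎

## 5. OTHER APPLICATIONS

WE RETURN TO the $p$ salesmen. A *p-tour* consists of $p$ cycles of $K_n$ that cover $V$ and have only vertex 1 in common. Its subtour relaxation asks for $0\le x\le1$, degree $2p$ at vertex 1, degree 2 elsewhere, and

$$x(E(U))\le|U|-1\qquad(\emptyset\ne U\subseteq\{2,\dots,n\}).$$

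Every p-tree satisfies these conditions, apart from the degree equations at $2,\dots,n$. The Lagrangian bound from p-trees is therefore at least the value of this relaxation. It is computable in polynomial time by the argument of Corollary 1.

For p-trees, unlike 1-trees, the bound can be strictly larger than the subtour value. Define the core of a p-tree as before, with $S=\{1\}$. It has even degrees and contains every edge of the p-tree at vertex 1. Let $U\subseteq\{2,\dots,n\}$, and let $D$ be an odd set of edges from vertex 1 to $U$. A p-tree that contains $D$ must contain another edge of $\delta(U)$. Hence all p-trees satisfy

$$x(\delta(U)\setminus D)\ \ge\ x(D)-|D|+1. \tag{10}$$

*Example 2.* Let $n=7$ and $p=3$, and divide the cities $2,\dots,7$ into two triples. Edges at vertex 1 have weight 1, edges inside a triple have weight 0, and edges between the triples have weight 2. The triangle inequality holds.

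Value 1 on the edges at vertex 1, and ½ on the edges inside the triples, gives a solution of the subtour relaxation of weight 6. It violates (10) when $U$ is a triple and $D$ consists of the three edges from vertex 1 to $U$. Every 3-tree consists of the six edges at vertex 1 and a perfect matching, so its weight is at least 8. The minimum 3-tree is an optimum 3-tour of weight 8, and the bound has risen by a factor of at least 4/3.

The two constructions can be combined. Let $S$ consist of vertex 1, with $b_1=2p$, and any further vertices $s$, with $b_s=2$. For $v\notin S$, label $\{1,v\}$ by $v$ and $\{s,v\}$ by $s$. Every p-tour is then admissible, and Lemma 4 again yields a polynomial algorithm. The core still has even degrees, and the proofs of Lemma 1(ii) and Lemma 3 apply unchanged when the special vertex of the tooth is not vertex 1. Consequently Theorem 2 and Corollary 2 hold for the $p$-salesman problem, for teeth that avoid vertex 1.

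Two natural strengthenings of the definitions lead to hard problems. If S-trees are required to be connected, the case $S=V$ is the traveling-salesman problem itself. If each component of a p-tree must receive three edges from vertex 1, take $n=3p+1$. Every component is then a path on three vertices. With weights 0 and 1, the problem includes that of partitioning a graph into such paths, which is NP-complete [15].

We report no computational experience, and an algorithm with $O(n^7)$ operations is too slow for repeated use in a branch-and-bound search. It would be useful to know whether minimum p-trees and S-trees can be found by ordinary weighted matching. It would also be of interest to know whether, for metric weights, the S-tree bound can exceed the 1-tree bound by more than the factor 7/6 of Example 1.
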